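# How Much Base-Model Coverage Does Online Imitation Learning Need? The Role of the Expert's Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Gai, Kim, Liu and Risteski [1] showed that a misspecified student can learn from an expert's probabilities when these are aligned with the reward. The leading term of their guarantee scales with the base model's coverage of the best student, and they ask whether a finer quantity governs the problem. We show that one does. Under the same assumptions and query model, two rounds of queries replace base coverage in the leading term by *rank coverage*, up to logarithmic factors. Rank coverage can be constant while both the base model and the expert cover the best student arbitrarily poorly. The new rate is minimax optimal up to logarithms, and no one-round learner attains it. With token-level probabilities, polynomial dependence on sequence-level coverage disappears entirely.

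## 1 Introduction

In on-policy distillation, a student language model generates responses and a stronger expert scores them. The student usually cannot represent the expert, so the aim is to compete with the best policy $\pi^\star$ in the student class $\Pi$.

Zhang et al. [1] analyze this form of online imitation learning (IL) as a contextual bandit. Their main theorem turns an error $\epsilon$ in the imitation objective into a reward guarantee. Their learner reaches error $\epsilon$ after about $(C_2^{\rm b}/\epsilon^2+C_\infty^{\rm b}/\epsilon)\log|\Pi|$ queries, where the two coefficients measure how well the base model covers $\pi^\star$.

That learner draws every query from the base model, so expert feedback never guides exploration. Using the feedback for this purpose is not straightforward. The learner sees one probability per prompt, its scale can change from prompt to prompt, and no model of the expert is available.

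We show that the feedback can nevertheless be turned into a better sampling policy. What matters is how highly the expert ranks the responses of $\pi^\star$ *among those of the base model*. We capture this by a coefficient $C^{\rm rank}\le C_2^{\rm b}$ and prove three results, stated here without logarithmic factors.

1. **Non-adaptive learners pay for coverage.** Even with demonstrations, and even if $C^{\rm rank}\le2$, they need $\min\{C_\infty^{\rm b},C_\infty^{\rm e}\}\log|\Pi|/\epsilon^2$ samples in the worst case, where $C_\infty^{\rm e}$ is the expert's coverage (Theorem 1).
2. **Two rounds improve the guarantee of [1].** A budget of $(C^{\rm rank}/\epsilon^2+C_\infty^{\rm b}/\epsilon)\log|\Pi|$ suffices (Theorem 2, our main result). Both terms are necessary, however many rounds are allowed (Theorem 3).
3. **Token-level feedback removes $C_\infty^{\rm b}$.** The cost becomes polynomial in the response length, the per-token coverage and the rank coverage of prefixes (Theorem 4). This can be exponentially less than the cost of learning from demonstrations and outcome rewards (Proposition 2).

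## 2 Preliminaries

We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants, $[k]=\{1,\dots,k\}$, and $z_+=\max\{z,0\}$.

### 2.1 Problem Setting

We use the model of [1]. Prompts $x$ are drawn from a distribution $\mathcal D$ on a countable set, and responses $y$ lie in a finite set $\mathcal Y$. For a policy $\pi$, the symbols $\mathbb E_\pi$ and $\mathbb P_\pi$ refer to $x\sim\mathcal D$, $y\sim\pi(\cdot\mid x)$. The value of $\pi$ is $V(\pi)=\mathbb E_\pi[r]$, for an unobserved reward $r\in[0,1]$.

The learner knows a finite class $\Pi$, a base policy $\pi^{\rm b}$ and a shaping function $f$. In each of $N\ge2$ episodes it receives a fresh prompt $x$, chooses one response $y$, and observes the expert's probability $\pi^{\rm e}(y\mid x)$. It then outputs $\hat\pi\in\Pi$. The imitation objective is
$$J(\pi)=\mathbb E_\pi\big[f(\pi^{\rm e}(y\mid x))\big].$$

Fix a reference student $\pi^\star\in\Pi$, and define
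$$C_2(\pi\|\nu)=\mathbb E_\pi[\pi/\nu],\qquad C_\infty(\pi\|\nu)=\sup_{x,y}\pi/\nu .$$
For $\pi=\pi^\star$ we write $C_2^{\rm b},C_\infty^{\rm b}$ when $\nu=\pi^{\rm b}$, and $C_2^{\rm e},C_\infty^{\rm e}$ when $\nu=\pi^{\rm e}$.

### 2.2 The Existing Guarantee

The two assumptions of [1] are as follows. In the first we have written out their residual term.

**Assumption 1 (Alignment).** There are $\alpha>0$ and a function $\delta_\alpha$ such that, whenever $\pi\in\Pi$, $\epsilon>0$ and $J(\pi)\ge J(\pi^\star)-\epsilon$,
$$[J(\pi)-\alpha V(\pi)]-[J(\pi^\star)-\alpha V(\pi^\star)]\le\delta_\alpha(\epsilon).$$

**Assumption 2 (Bounded signal).** $|f(\pi^{\rm e}(y\mid x))|\le V_{\max}$ for all $x,y$.

Rearranging Assumption 1 gives Theorem 2 of [1]:
$$J(\pi)\ge J(\pi^\star)-\epsilon\quad\Longrightarrow\quad V(\pi^\star)-V(\pi)\le\frac{\epsilon+\delta_\alpha(\epsilon)}{\alpha}.\tag{1}$$
Let $L=\log(4|\Pi|/\delta)$. Their Theorem 3 attains the premise, with probability $1-\delta$, for
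$$\epsilon\asymp V_{\max}\left(\sqrt{\frac{C_2^{\rm b}L}{N}}+\frac{C_\infty^{\rm b}L}{N}\right).\tag{2}$$

**Remark 1.** The implication (1) has no slack. With the smallest admissible $\delta_\alpha$, its bound converges as $\alpha\to\infty$ to the largest reward gap among students satisfying the premise. We therefore improve the reward guarantee by lowering the attainable $\epsilon$.

## 3 Related Work

**Online and offline IL.** Foster et al. [2] analyze the realizable case. Recent separations between online and offline IL assume a noisy expert [3] or a realizable expert value function [4]. Liu, Wei and Zimmert [5] study misspecified reverse-KL distillation and obtain $1/N$ rates with a multiplicative approximation factor. That factor leaves an error in (1) which does not vanish with $N$. They also prove a lower bound for single-probability feedback, analogous to the second term of our Theorem 3.

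**Coverage.** Smoothed coverage coefficients [6] and coverage profiles [7] refine $C_2^{\rm b}$ and $C_\infty^{\rm b}$, but still describe a fixed sampling policy. Kim et al. [8] show that on-policy updates improve coverage in well-specified preference learning.

**Sparse contextual bandits.** The closest result is that of Erez et al. [9], building on [10]. For deterministic policies, $K$ actions and rewards satisfying $\mathbb E\sum_y r^2\le k$, they obtain sample complexity $\tilde O((k/\epsilon^2+K/\epsilon)\log|\Pi|)$. We take from them the two-phase plan of learning a low-variance sampler by multiplicative weights and then evaluating all policies.

Our guarantee needs no sparsity, allows stochastic students, and requires coverage of $\pi^\star$ only. It exploits an ordering within each prompt that no fixed threshold need detect. Their rate also follows from our main lemma (Remark 2).

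**Tools.** Our update combines the Prod rule [11] with Barker's reversible kernel [12]. A different zero-sum pairwise comparison appears in [5]. The selection step uses the quantile-of-means estimator [13] and Feige's inequality [14]. The lower bounds use planted arms, in the tradition of [15].

## 4 Adaptive Queries Replace Base Coverage by Rank Coverage

### 4.1 A Finer Notion of Coverage

**A motivating example.** Let the base model be uniform over $K$ responses and let the students be deterministic, so that $C_2^{\rm b}=K$. Suppose the expert puts nearly all its mass outside these responses, so that $C_2^{\rm e}$ is large too. Among the $K$ responses, however, it places the answer of $\pi^\star$ in its top $k$, well ahead of the other $K-k$.

A learner that knew these top sets would face only $k$ choices per prompt. The next definition measures this effective number of choices.

**Definition 1 (Rank coverage).** A *score* is a function $s(x,y)\in[0,R]$, with $R\ge1$, that the learner can compute from $(x,y,\pi^{\rm e}(y\mid x))$. Set
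$$\operatorname{rank}(x,y)=\pi^{\rm b}\big(\{y':s(x,y')>s(x,y)-1\}\mid x\big),$$
$$C^{\rm rank}=\mathbb E_{\pi^\star}\left[\frac{\pi^\star(y\mid x)}{\pi^{\rm b}(y\mid x)}\operatorname{rank}(x,y)\right].$$

Every score satisfies $C^{\rm rank}\le C_2^{\rm b}$. In the example, $C^{\rm rank}\le k$ if "well ahead" means by one unit of score.

The score need not be related to $f$. Our *default score* has one parameter $\bar C\ge2$. Let $\lambda=\pi^{\rm e}/\pi^{\rm b}$ on the support of $\pi^{\rm b}$, let $\bar\lambda$ be $\lambda$ clipped to $[1/\bar C,\bar C]$, and put
$$s=\log_2(\bar C\bar\lambda),\qquad R=2\log_2\bar C.$$

**Proposition 1.** Use the default score with $\bar C\ge\max\{C_2^{\rm b},C_2^{\rm e}\}$. Let $\mu(y\mid x)=\pi^{\rm b}(y\mid x)\phi_x(\lambda(x,y))$ be any policy in which each $\phi_x:[0,\infty)\to[0,\infty)$ is nondecreasing and concave. Then
$$C^{\rm rank}\le4+2C_2(\pi^\star\|\mu).$$
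In particular,
$$C^{\rm rank}\le4+2\min\left\{C_2^{\rm e},\ \sqrt{C_2^{\rm b}C_2^{\rm e}}\cdot\sup_x\sum_y\sqrt{\pi^{\rm b}(y\mid x)\pi^{\rm e}(y\mid x)}\right\}.$$

Rank coverage thus competes with the best such interpolation between base and expert, chosen separately for each prompt. For fixed $C_2^{\rm b}$ and $C_2^{\rm e}$, the last bound improves as the two models overlap less.

### 4.2 A Lower Bound for Non-Adaptive Learners

Fix integers $a\ge4$, $b\ge8$ and $M\ge\max\{a^4,2^{16}\}$. Let $\mathcal I(a,b,\Gamma,M)$ be the set of instances in which:

- $|\Pi|\le M$, and $\pi^\star$ is an optimal student;
- $r=f(\pi^{\rm e})$, so both assumptions hold with $\alpha=V_{\max}=1$ and $\delta_\alpha=0$;
- $C_\infty^{\rm b}\le a$ and $C_\infty^{\rm e}\le b$;
- $C^{\rm rank}\le\Gamma$ for the default score with $\bar C=\max\{a,b\}$.

A *one-round learner* chooses all $N$ queries before receiving anything from the expert. Along with the answers, it receives $N$ expert demonstrations and their probabilities. Offline IL and the learner of [1] are both of this kind.

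> **Theorem 1 (Limitation of one round).** For every one-round learner there is an instance in $\mathcal I(a,b,2,M)$ on which
> $$V(\pi^\star)-\mathbb E V(\hat\pi)\gtrsim\min\left\{1,\sqrt{\frac{\min\{a,b\}\log M}{N}}\right\}.$$

In particular, a better estimator applied to the data of [1] cannot exploit small rank coverage.

### 4.3 The Improved Guarantee

Our learner spends half its budget on base samples and runs multiplicative weights over the students. The weights predict a rank for every response. A student gains weight when the responses it depends on outscore those predicted to be above them. Because the weights sum to one, its total gain is limited, and this controls the predicted ranks on average.

The second round samples in proportion to base probability divided by predicted rank, mixed with the base model. The learner then selects a student pessimistically. Appendix A.3 gives the full procedure.

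> **Theorem 2 (Main result).** Suppose Assumptions 1 and 2 hold, and fix any score with range $[0,R]$. There is a two-round learner such that, with probability at least $1-\delta$,
> $$J(\hat\pi)\ge J(\pi^\star)-\epsilon_N\qquad\text{and}\qquad V(\hat\pi)\ge V(\pi^\star)-\frac{\epsilon_N+\delta_\alpha(\epsilon_N)}{\alpha},$$
> where, for a universal constant $c$,
> $$\epsilon_N=cV_{\max}\min\left\{\sqrt{\frac{C_2^{\rm b}L}{N}},\ \ \sqrt{\log N}\left(\sqrt{\frac{R\,C^{\rm rank}L}{N}}+\frac{R\,C_\infty^{\rm b}L}{N}\right)\right\}.$$
> Given the score, the learner needs no knowledge of $\mathcal D$, $\pi^\star$, $\alpha$ or $C^{\rm rank}$.

The first branch is of the kind known from off-policy learning [6]. It ensures that $\epsilon_N$ never exceeds a constant times (2), whatever the score.

The second branch is the improvement. In the motivating example, (2) requires $KL/\epsilon^2$ queries, while Theorem 2 requires $(k/\epsilon^2+K/\epsilon)L$ up to factors of $R$ and $\log N$. For the default score, $R$ is itself logarithmic.

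**Remark 2 (Variants).** Appendix A.3 also proves the following.

1. The product $RC^{\rm rank}$ may be replaced by $C_2(\pi^\star\|\mu)$, where $\mu(\cdot\mid x)\propto\pi^{\rm b}e^{s}$. For $s=\beta(f(\pi^{\rm e})+V_{\max})$, this $\mu$ is the KL-regularized maximizer of $J$. The learner benefits from its coverage without being able to sample from it.
2. With two responses per prompt in the first round, any real-valued score may be used and $R$ is replaced by $1$. Rank is then defined by the condition $s(x,y')\ge s(x,y)$.
3. If $f\in[0,1]$, the students are deterministic and the base is uniform, a variant of the learner satisfies the bound with $R=1$ and with $\mathbb E_x\sum_y f(\pi^{\rm e}(y\mid x))^2$ in place of $C^{\rm rank}$. This is the rate of [9].

### 4.4 A Matching Lower Bound for Adaptive Learners

> **Theorem 3.** Let $b\ge a^2$, let $\Gamma\ge4$ be an integer, and put $R=2\log_2b$. For every learner in the model of Section 2.1 there is an instance in $\mathcal I(a,b,\Gamma,M)$ on which
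> $$V(\pi^\star)-\mathbb EV(\hat\pi)\gtrsim\min\left\{1,\ \sqrt{\frac{\min\{a,R\Gamma\}\log M}{N}}+\frac{a\log M}{N\log a}\right\}.$$

At constant confidence, the leading term of Theorem 2, including its factor $R$, is therefore optimal up to $\sqrt{\log N}$. The second term is optimal up to $R\log a\sqrt{\log N}$.

This answers the coverage question of [1] in the minimax sense. Base coverage determines the $1/N$ term, and rank coverage determines the $1/\sqrt N$ term.

## 5 Token-Level Feedback Removes Sequence-Level Coverage

The remaining coefficient $C_\infty^{\rm b}$ can be exponential in the response length. Suppose now that responses consist of $H$ tokens, and that the expert reveals $\pi^{\rm e}(y_{\le h}\mid x)$ for every prefix of the submitted response. This is the per-token feedback used in on-policy distillation.

For each length $h$, fix a score on prefixes with range $[0,R]$. Apply Definition 1 to the length-$h$ marginals to obtain $C_h^{\rm rank}$, and set
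$$\Gamma=\max\{1,C_1^{\rm rank},\dots,C_H^{\rm rank}\},\qquad\kappa=\sup_{x,z}\sum_u\frac{\pi^\star(u\mid x,z)^2}{\pi^{\rm b}(u\mid x,z)}.$$
Here $z$ ranges over prefixes reachable by $\pi^\star$, and $u$ over single tokens.

> **Theorem 4.** Under Assumptions 1 and 2, a learner with token-level feedback and $H+1$ rounds attains both conclusions of Theorem 2 with
> $$\epsilon_N=cV_{\max}\,\kappa\log^2N\sqrt{\frac{H^5R^3\,\Gamma\log(4N|\Pi|/\delta)}{N}}.$$
> It needs no knowledge of $\kappa$ or $\Gamma$.

Zhang et al. also ask why dense feedback can make distillation more efficient than learning from outcome rewards. Theorem 4 gives a sufficient condition for arbitrary finite classes, and the resulting gap can be exponential.

**Proposition 2.** For every $H$ divisible by $4$ there is a family of instances with $r=f(\pi^{\rm e})$, $V(\pi^{\rm e})=V(\pi^\star)=1$, $|\Pi|=2^{H/2}$, $\kappa=R=2$ and $\Gamma=1$, with the following property. Suppose a learner receives $N$ demonstrations with all their prefix probabilities, and makes $N$ adaptive queries for the reward and expert probability of a full response. Then $\mathbb EV(\hat\pi)\le(2N+1)2^{-H/4}$ on some instance of the family.

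On these instances, Theorem 4 needs only $\tilde O(H^6)$ episodes.

## 6 Conclusion and Discussion

An expert that the student cannot imitate can still show it where to sample. One adaptive step is necessary and sufficient to move base coverage out of the leading term, and rank coverage takes its place.

The gain is conditional: if the expert ranks the best student's responses poorly, $C^{\rm rank}$ can be as large as $C_2^{\rm b}$. The results are also statistical, since our procedures enumerate students and responses. Efficient implementations remain open, as do the logarithmic gaps in Section 4.4 and the optimal powers of $H$, $R$ and $\kappa$ in Theorem 4.

## A Proofs and Additional Results

### A.1 Proof of Proposition 1

We suppress $x$. For the default score, $\operatorname{rank}(y)=\pi^{\rm b}\{y':\bar\lambda(y')>\bar\lambda(y)/2\}$. Note that $\bar\lambda(y')>1/\bar C$ implies $\lambda(y')\ge\bar\lambda(y')$. Split the expectation defining $C^{\rm rank}$ into three parts.

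- If $\lambda(y)\le2/\bar C$, then $\pi^\star/\pi^{\rm b}\le(2/\bar C)\,\pi^\star/\pi^{\rm e}$. These responses contribute at most $2C_2^{\rm e}/\bar C\le2$.
- If $\lambda(y)\ge\bar C$, then $\operatorname{rank}(y)\le2/\bar C$ by Markov's inequality, since $\sum_{y'}\pi^{\rm b}(y')\lambda(y')\le1$. These responses contribute at most $2C_2^{\rm b}/\bar C\le2$.
- Otherwise, every $y'$ counted in $\operatorname{rank}(y)$ has $\lambda(y')>\lambda(y)/2$, and hence $\phi_x(\lambda(y'))\ge\phi_x(\lambda(y))/2$. Since $\mu$ has total mass one, $\operatorname{rank}(y)\le2\pi^{\rm b}(y)/\mu(y)$. These responses contribute at most $2C_2(\pi^\star\|\mu)$.

For the last claim, take $\phi_x(t)\propto t$ and $\phi_x(t)\propto\sqrt t$, applying Cauchy–Schwarz in the second case. ∎

### A.2 Proof of Theorem 1

**From random feedback to a fixed expert.** The constructions for Theorems 1 and 3 hide a student and draw the expert's probabilities at random. We analyze a *fresh model*, in which these probabilities are redrawn for every sampled prompt. Suppose that:

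- every learner misses the hidden student with probability at least $5/8$ in the fresh model;
- the hidden student's mean value exceeds that of every other student by $\Delta>0$;
- $C^{\rm rank}$ is either always at most $\Gamma$ or has mean less than $\Gamma$.

Append to each prompt a uniform tag in $[S]$, and draw the probabilities once for each tagged prompt, independently. As $S\to\infty$, the probability of a repeated prompt vanishes, so the transcript approaches that of the fresh model in total variation. By the weak law of large numbers, $C^{\rm rank}$ and all student values converge to their means.

For large $S$, therefore, with probability at least $1/2$ the drawn instance is admissible, its gap is at least $\Delta/2$, and the learner errs. Some fixed admissible instance then has expected suboptimality at least $\Delta/4$.

**Construction.** Let $k=\lfloor a/2\rfloor$ and $M'=\lfloor M/k\rfloor\ge\sqrt M$. A prompt is a uniformly random function $T:[M']\to\{1,2\}$. The responses are the $k$ pairs forming $[k]\times\{1,2\}$, on which the base is uniform, and one further response $\bot$. Student $(u,i)\in[k]\times[M']$ answers $(u,T(i))$. The hidden student $(U,I)$ is uniform.

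The expert gives each response of pair $U$ probability $l/b$, with independent labels $l\in\{1,2\}$. The label of $(U,T(I))$ has law $P$ with $P(2)=\frac12+\gamma$, where $\gamma\le\frac14$. The other label has the uniform law $Q$. All other pairs get probability zero, and $\bot$ gets the remainder. With $f(p)=\mathbf 1\{p\ge2/b\}$, the gap is $\Delta=\gamma/2$.

We have $C_\infty^{\rm b}=2k\le a$ and $C_\infty^{\rm e}\le b$. Also $\bar\lambda\ge2/\bar C$ on pair $U$, and $\bar\lambda=1/\bar C$ on the other pairs. Hence $C^{\rm rank}\le2k\cdot(1/k)=2$.

**Information.** The symmetrized KL divergence satisfies
$$\sum_l(P(l)-Q(l))\log\frac{P(l)}{Q(l)}=\gamma\log\frac{1+2\gamma}{1-2\gamma}\le8\gamma^2 .$$
Condition on $U$, the prompts and the queries, and compare two values of $I$. A query in pair $U$ contributes at most $8\gamma^2$ to the KL divergence. Other queries contribute nothing, because the law of the sum of the two labels does not depend on $I$. A demonstration contributes at most
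$$\sum_l\frac lb(P(l)-Q(l))\log\frac{P(l)}{Q(l)}\le\frac{16\gamma^2}b.$$

The queries are independent of $(U,I)$, so each lies in pair $U$ with probability at most $1/k\le3/a$. Given $U$, the mutual information between $I$ and the data is thus at most $40N\gamma^2/\min\{a,b\}$. Choose
$$\gamma=\min\left\{\frac14,\sqrt{\frac{\min\{a,b\}\log M'}{160N}}\right\}.$$
Fano's inequality gives error probability at least $1-\frac14-\frac{\log2}{\log M'}\ge\frac58$. ∎

### A.3 Proof of Theorem 2

**Learning a sampler.** We describe the first round in a form that also serves Theorem 4. Its known inputs are:

- a policy $\nu$;
- a finite family $\mathcal F$ of functions $v(x,y)\in[0,1]$;
- for each $x$, a partition of the support of $\nu(\cdot\mid x)$ into at most $D$ cells.

Write $y\approx y'$ for responses in the same cell. Let $G,\ell$ be functions of $(x,y)$ with $0\le G\le1$ and $0\le\ell\le RG$, where $R\ge1$. The procedure observes $\ell$ at $n$ independent pairs $(x_t,y_t)$ drawn from $\mathbb P_\nu$.

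Let $\rho_1$ be uniform on $\mathcal F$, and let $\eta=1/(8R^2)$. Suppressing $x$ and reading $0/0$ as $1/2$, define
$$\bar v_t=\sum_v\rho_t(v)\,v,\qquad W_t(y,y')=\mathbf 1\{y\approx y'\}\frac{\bar v_t(y')}{\bar v_t(y)+\bar v_t(y')},\qquad m_t(y)=\mathbb E_{y'\sim\nu}W_t(y,y').$$
The number $m_t(y)$ is the predicted rank of $y$. At prompt $x_t$, update
$$X_t(v)=\ell(y_t)\Big(v(y_t)m_t(y_t)-\mathbb E_{y'\sim\nu}\big[v(y')W_t(y',y_t)\big]\Big),\qquad\rho_{t+1}(v)=\rho_t(v)\big(1+\eta X_t(v)\big).$$
With $\bar m=\frac1n\sum_tm_t$, output
$$q(y\mid x)=\frac{\nu(y\mid x)}{Z(x)\,(\bar m(x,y)+1/n)},$$
where $Z(x)$ is the normalizing constant.

**Lemma 1.** We have $q\le2n\nu$. For each $v\in\mathcal F$, with probability at least $1-\delta$,
$$\mathbb E_\nu\Big[vG\,\frac\nu q\Big]\le2D\log(1+n)\left(\frac52A+\frac{16R^2\log(|\mathcal F|/\delta)+1}{n}\right).$$
Here, with $x\sim\mathcal D$ and $y,y'$ drawn independently from $\nu(\cdot\mid x)$,
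$$A=\mathbb E\Big[v(y)\mathbf 1\{y\approx y'\}\big(G(y)+\ell(y')-\ell(y)\big)_+\Big].$$

*Proof.* **Step 1: the weights remain a distribution.** The identity
$$\bar v_t(y)W_t(y,y')=\bar v_t(y')W_t(y',y)$$
gives $\sum_v\rho_t(v)X_t(v)=0$. Also $|\eta X_t(v)|\le1/8$. By induction, every $\rho_t$ is a positive probability vector.

**Step 2: drift and variance.** Fix $v$ and write $X_t=X_t(v)$. Let $\mathbb E_t$ condition on the first $t-1$ samples, which determine $U_t=\mathbb E_\nu[vGm_t]$. Exchanging $y$ and $y'$ in the second term of $X_t$ gives
$$\mathbb E_tX_t=\mathbb E\big[v(y)W_t(y,y')(\ell(y)-\ell(y'))\big]\ge U_t-A.$$
The inequality uses $\ell(y)-\ell(y')\ge G(y)-(G(y)+\ell(y')-\ell(y))_+$ and $W_t\le\mathbf 1\{y\approx y'\}$.

Write $X_t=\ell\,(p_1-p_2)$, where $p_1,p_2\in[0,1]$ are the two terms in its definition. Since $\ell^2\le R\ell$ and $(p_1-p_2)^2\le p_1+p_2$,
$$\mathbb E_tX_t^2\le R\big(2\mathbb E_t[\ell p_1]-\mathbb E_tX_t\big)\le2R^2U_t+RA.$$
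Consequently,
$$\mathbb E_tX_t-2\eta\,\mathbb E_tX_t^2\ge\tfrac12U_t-\tfrac54A.$$

**Step 3: the total drift is bounded.** For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Thus
$$\mathbb E_t\left[\frac{\rho_t(v)}{\rho_{t+1}(v)}\right]\le\exp\Big(-\eta\big(\tfrac12U_t-\tfrac54A\big)\Big).$$
It follows that
$$\rho_{t+1}(v)^{-1}\exp\Big(\eta\sum_{j\le t}\big(\tfrac12U_j-\tfrac54A\big)\Big)$$
is a supermartingale with initial value $|\mathcal F|$. Since $\rho_{n+1}(v)\le1$, Markov's inequality shows that, with probability at least $1-\delta$,
$$\mathbb E_\nu[vG\bar m]=\frac1n\sum_tU_t\le\frac52A+\frac{16R^2\log(|\mathcal F|/\delta)}n.$$

**Step 4: the normalizer.** Fix $x$, $t$ and a cell, and order its responses by decreasing $\bar v_t$. Then $m_t(y)$ is at least half the $\nu$-mass of the responses up to and including $y$. The cell therefore contributes at most
$$\int_0^1\frac{du}{u/2+1/n}\le2\log(1+n)$$
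to $\mathbb E_{y\sim\nu}[1/(m_t(y)+1/n)]$. By convexity, $Z(x)\le2D\log(1+n)$.

Now $\nu/q=Z(\bar m+1/n)$, so Step 3 gives the stated inequality. Finally, $\bar m\le1$ gives $Z\ge1/2$, and hence $q\le2n\nu$. ∎

**Selecting a student.** We use Feige's inequality [14, Theorem 1]. If $Y_1,\dots,Y_m$ are independent and nonnegative with means at most $1$, then
$$\Pr\Big[\sum_iY_i<\sum_i\mathbb EY_i+1\Big]\ge\frac1{13}.$$

**Lemma 2.** Suppose $g(x,y)\in[0,1]$ is observed at $n$ independent samples from $\mathbb P_q$, for a known policy $q$. There is a rule $\hat\pi\in\Pi$ such that, for each fixed set $\mathcal G\subseteq\{q>0\}$, with probability at least $1-\delta/2$,
$$\mathbb E_{\pi^\star}g-\mathbb E_{\hat\pi}g\lesssim\mathbb P_{\pi^\star}(\mathcal G^c)+\sqrt{\frac Ln\,\mathbb E_{\pi^\star}\Big[\frac{\pi^\star}q\,g^2\mathbf 1_{\mathcal G}\Big]}+\frac Ln.$$

*Proof.* Let $k=26\lceil52L\rceil$. The claim is trivial if $n<k$. Otherwise form $k$ blocks of size $m=\lfloor n/k\rfloor$. Let $\hat g(\pi)$ be the $(k/26)$-th smallest block mean of $g\pi/q$, and let $\hat\pi$ maximize $\hat g$.

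The variable $g\pi/q$ has mean at most $\mathbb E_\pi g\le1$. By Feige's inequality, each block mean is below $\mathbb E_\pi g+1/m$ with probability at least $1/13$. By Hoeffding's inequality,
$$\hat g(\pi)\le\mathbb E_\pi g+1/m$$
except with probability $e^{-2k/26^2}\le e^{-L}$.

Next let $Y=\mathbf 1_{\mathcal G}\,g\pi^\star/q$, so that $\mathbb EY\ge\mathbb E_{\pi^\star}g-\mathbb P_{\pi^\star}(\mathcal G^c)$. By Chebyshev's inequality, a block mean of $Y$ is below $\mathbb EY-\sqrt{52\,\mathbb EY^2/m}$ with probability at most $1/52$. Since $g\pi^\star/q\ge Y$, Hoeffding's inequality gives
$$\hat g(\pi^\star)\ge\mathbb EY-\sqrt{52\,\mathbb EY^2/m}$$
except with probability $e^{-2k/52^2}\le e^{-L}$.

The total failure probability is at most $(|\Pi|+1)e^{-L}\le\delta/2$. The claim follows from $\hat g(\hat\pi)\ge\hat g(\pi^\star)$. ∎

**Proof of Theorem 2.** Let $n=\lfloor N/2\rfloor$. In the first round, use Lemma 1 with $\nu=\pi^{\rm b}$, one cell, $G=1$, $\ell=s$, and the functions
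$$v_\pi=\left(\frac{\pi/\pi^{\rm b}}{C_\infty(\pi\|\pi^{\rm b})}\right)^2,\qquad\pi\in\Pi.$$
Set $v_\pi=0$ if the denominator is infinite.

Suppose $C_\infty^{\rm b}<\infty$ and take $v=v_{\pi^\star}$. Since
$$(1+s(y')-s(y))_+\le2R\,\mathbf 1\{s(y')>s(y)-1\},$$
we have $(C_\infty^{\rm b})^2A\le2RC^{\rm rank}$. With probability at least $1-\delta/2$, therefore,
$$C_2(\pi^\star\|q)=(C_\infty^{\rm b})^2\,\mathbb E_\nu[v\nu/q]\lesssim\log N\left(RC^{\rm rank}+\frac{R^2(C_\infty^{\rm b})^2L}N\right).\tag{3}$$

In the second round, sample from $q'=(q+\pi^{\rm b})/2$. This policy satisfies
$$C_2(\pi^\star\|q')\le2\min\{C_2^{\rm b},C_2(\pi^\star\|q)\}.$$
We may assume $C_2^{\rm b}<\infty$ and $L\le N$, as the theorem is otherwise trivial. Apply Lemma 2 with
$$g=\frac{f(\pi^{\rm e})+V_{\max}}{2V_{\max}},\qquad\mathcal G=\{q'>0\}.$$
Then $\mathbb P_{\pi^\star}(\mathcal G^c)=0$, and the term $L/n$ is absorbed by either branch of $\epsilon_N$. Together with (3), this proves the bound on $J$. The bound on $V$ follows from (1). ∎

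**Proof of Remark 2.**

1. Since $(1+z)_+\le e^z$, we have
$$(C_\infty^{\rm b})^2A\le\mathbb E_{\pi^\star}\Big[\frac{\pi^\star}{\pi^{\rm b}}\,e^{-s(y)}\,\mathbb E_{y'\sim\pi^{\rm b}}e^{s(y')}\Big]=C_2(\pi^\star\|\mu).$$

2. Draw two independent base responses $y,y'$ per prompt. Use $\eta=1/4$ and
$$X_t(v)=\operatorname{sgn}(s(y)-s(y'))\big[v(y)W_t(y,y')-v(y')W_t(y',y)\big].$$
The weights remain a positive distribution, as in Step 1. With $A'=\mathbb E[v(y)\mathbf 1\{s(y')\ge s(y)\}]$, symmetry gives $\mathbb E_tX_t\ge2U_t-4A'$ and $\mathbb E_tX_t^2\le2U_t$. Step 3 then yields $\frac1n\sum_tU_t\le4A'+4L/n$. The rest of the proof is unchanged.

3. Take $g=f(\pi^{\rm e})$, $G=\ell=g^2$ and $R=1$. Then $C_\infty^{\rm b}=|\mathcal Y|$ and $(C_\infty^{\rm b})^2A=\mathbb E_x\sum_yg^2$. Lemma 1 now bounds $\mathbb E_{\pi^\star}[g^2\pi^\star/q]$, which is the second moment required by Lemma 2. ∎

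### A.4 Proof of Theorem 3

Let $2\le K\le a$. A prompt is *active* with probability $\zeta$, and then carries a uniformly random function $T:[M]\to[K]$. On an active prompt the base is uniform on $[K]$, and student $i$ answers $T(i)$. On an inactive prompt the base and all students answer $1$, to which the expert gives probability $1/b$. An extra response $\bot$ always takes the expert's remaining mass. The hidden student $I$ is uniform on $[M]$.

We work in the fresh model of Appendix A.2.

**Lemma 3.** Suppose a query $y\in[K]$ on an active prompt has feedback law $P$ if $y=T(I)$, and $Q$ otherwise. Suppose the feedback laws of all other queries do not depend on $I$. If
$$N\zeta\,\mathrm{KL}(P\|Q)\le\frac{K\log M}{32},$$
then every learner identifies $I$ with probability less than $1/3$.

*Proof.* Let $\mathsf P_i$ be the law of the transcript given $I=i$. Let $\mathsf P_0$ be the law when $P$ is replaced by $Q$. Write $Z_t^i$ for the likelihood ratio of $\mathsf P_i$ to $\mathsf P_0$ after $t$ episodes, and $\tau_i$ for the first time that $Z_t^i\ge\sqrt M$.

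Fix $t$, and put $\omega_i=Z_{t-1}^i\mathbf 1\{\tau_i\ge t\}/M$ and $\omega=\sum_i\omega_i$. Then $\omega_i\le M^{-1/2}$ and $\mathsf E_0\omega\le1$. Given the past and an active prompt, the $K$ sums $\sum_i\omega_i\mathbf 1\{T(i)=y\}$ each have mean $\omega/K$. Their variances add up to at most $\sum_i\omega_i^2\le\omega M^{-1/2}$. Hence
$$\mathsf E_0\Big[\max_y\sum_i\omega_i\mathbf 1\{T(i)=y\}\ \Big|\ \text{active}\Big]\le\frac1K+M^{-1/4}\le\frac2K.$$

Let $d_i$ be the KL divergence of $\mathsf P_i$ from $\mathsf P_0$ for the transcript stopped at $\min\{\tau_i,N\}$. By the chain rule and a change of measure,
$$\frac1M\sum_id_i=\frac{\mathrm{KL}(P\|Q)}M\sum_{t,i}\mathsf P_i\big(\tau_i\ge t,\ \text{active},\ y_t=T_t(i)\big)\le\frac{2N\zeta\,\mathrm{KL}(P\|Q)}K\le\frac{\log M}{16}.$$

The maximal inequality for nonnegative martingales gives $\mathsf P_0(\tau_i\le N)\le M^{-1/2}$. By data processing,
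$$\mathsf P_i(\tau_i\le N)\le\frac{d_i+\log2}{\frac12\log M},$$
and the average of these bounds is at most $1/4$. Finally,
$$\mathsf P_i(\hat I=i,\ \tau_i>N)\le\sqrt M\,\mathsf P_0(\hat I=i),$$
whose average is at most $M^{-1/2}\le1/256$. ∎

**The first term.** Take $\zeta=1$, $d=\lfloor\frac14\log_2b\rfloor\ge1$ and $K=\min\{a,d(\Gamma-2)\}$. Then $K\ge2$ and $K\gtrsim\min\{a,R\Gamma\}$.

For each prompt, draw a hidden offset $z$ uniformly from $\{0,\dots,d-1\}$. Response $T(I)$ has level $z+1\bmod d$, and the other responses in $[K]$ have level $z$. Each also has an independent bit, with mean $\frac12+\gamma$ for $T(I)$ and $\frac12$ for the others. Set
$$\pi^{\rm e}(y\mid x)=\frac{2^{\,2\cdot\text{level}+\text{bit}}}b\le\frac1{2\sqrt b}\le\frac1{2K}.$$
Let $f$ return the bit at these values, and $1$ at all other values. This $f$ is not monotone when $d>1$, which both [1] and Theorem 2 allow.

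No clipping occurs on $[K]$. Unless $z=d-1$, response $T(I)$ is at least twice as likely as every other response in $[K]$, so its rank is $1/K$. The mean of $C^{\rm rank}$ is thus at most $1+K/d<\Gamma$.

The level of any single queried response is uniform, so $\mathrm{KL}(P\|Q)\le4\gamma^2$. By symmetry, the law of $\pi^{\rm e}(\bot\mid x)$ does not depend on $I$. Lemma 3 therefore applies with
$$\gamma=\min\left\{\frac12,\sqrt{\frac{K\log M}{128N}}\right\},$$
and the gap is $\Delta=\gamma(1-1/K)\ge\gamma/2$.

**The second term.** Take $K=a$ and $f(p)=\mathbf 1\{p>0\}$. On an active prompt, $T(I)$ has expert probability $1/b$. Each other response in $[K]$ independently has probability $1/b$ with chance $1/K$, and zero otherwise.

Only responses of positive probability count toward the rank of $T(I)$, so $C^{\rm rank}$ has mean at most $2$. The feedback at $\bot$ is again uninformative, and $\mathrm{KL}(P\|Q)=\log a$. Lemma 3 applies with
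$$\zeta=\min\left\{1,\frac{a\log M}{32N\log a}\right\},$$
and the gap is $\Delta=\zeta(1-1/a)^2\ge\zeta/2$.

Both constructions have $C_\infty^{\rm b}\le a$ and $C_\infty^{\rm e}\le b$. Convert them to fixed experts as in Appendix A.2, and take the one with the larger gap. ∎

### A.5 Proof of Theorem 4

Let $L'=\log(4N|\Pi|/\delta)$ and $n=\lfloor N/(H+1)\rfloor$. We may assume $\kappa<\infty$ and $N\ge16H^5R^3\Gamma L'$, as the claim is otherwise trivial. Then $n\ge N/(4H)\ge R\Gamma L'$.

**The learner.** We build policies $q_h$ on prefixes of length $h$, starting with the point mass $q_0$ on the empty prefix. Round $h$ draws $n$ prefixes from
$$\nu_h(zu\mid x)=q_{h-1}(z\mid x)\,\pi^{\rm b}(u\mid x,z)$$
and completes them arbitrarily. It runs the procedure of Lemma 1 with:

- $\nu=\nu_h$, $G=1$, and $\ell$ equal to the prefix score;
- cells given by the value of $\lfloor\log_2(\nu_h/\pi^{\rm b})\rfloor$;
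- the functions $v_{\pi,B}=(\pi/(B\nu_h))^2\,\mathbf 1\{\pi\le B\nu_h\}$, for $\pi\in\Pi$ and $B\in[n]$.

Let $q_h$ be the average of the output and the length-$h$ marginal of $\pi^{\rm b}$. By induction,
$$\tfrac12\pi^{\rm b}\le q_h\le(2n)^h\pi^{\rm b},$$
so there are $D\lesssim H\log N$ cells. The last round applies Lemma 2 to $n$ samples from $q_H$, with $g$ as in the proof of Theorem 2.

**One round.** For the analysis, fix $B=\lfloor\sqrt{\Gamma n/(RL')}\rfloor\in[n]$ and write $w_h=\pi^\star/\nu_h$. Within a cell, $\nu_h/\pi^{\rm b}$ varies by a factor of at most $2$. For $v=v_{\pi^\star,B}$, therefore,
$$B^2A\le2R\,\mathbb E_{\pi^\star}\Big[w_h\cdot\frac{2\nu_h}{\pi^{\rm b}}\operatorname{rank}\Big]=4RC_h^{\rm rank}.$$
Apply Lemma 1 conditionally on the earlier rounds, with failure probability $\delta/(2H)$. We have $\log(2Hn|\Pi|/\delta)\le L'$ and $B^2R^2L'/n\le R\Gamma$. So, with probability at least $1-\delta/2$, for all $h$,
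$$\mathbb E_{\pi^\star}\Big[\frac{\pi^\star}{q_h}\mathbf 1\{w_h\le B\}\Big]\le\Lambda,\qquad\text{where }1\le\Lambda\lesssim HR\Gamma\log^2N.\tag{4}$$

**Combining the rounds.** We have
$$w_{h+1}(zu)=\frac{\pi^\star(z)}{q_h(z)}\cdot\frac{\pi^\star(u\mid z)}{\pi^{\rm b}(u\mid z)}.$$
The definition of $\kappa$ and (4) give $\mathbb E_{\pi^\star}w_1\le\kappa$ and $\mathbb E_{\pi^\star}[w_{h+1}\mathbf 1\{w_h\le B\}]\le\kappa\Lambda$. By Markov's inequality,
$$\mathbb P_{\pi^\star}(w_H>B)\le\mathbb P_{\pi^\star}(w_1>B)+\sum_{h<H}\mathbb P_{\pi^\star}(w_h\le B<w_{h+1})\le\frac{H\kappa\Lambda}B.$$
Lemma 2, applied with $\mathcal G=\{q_H>0,\ w_H\le B\}$, now yields
$$\frac{J(\pi^\star)-J(\hat\pi)}{V_{\max}}\lesssim\frac{H\kappa\Lambda}B+\sqrt{\frac{\Lambda L'}n}+\frac{L'}n\lesssim\kappa\log^2N\sqrt{\frac{H^5R^3\Gamma L'}N}.$$
The reward guarantee follows from (1). ∎

### A.6 Proof of Proposition 2

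**Construction.** We use a combination lock with a single prompt, tokens $\{0,1,\bot\}$ and $m=H/2$. Draw $z,k_1,\dots,k_m$ independently and uniformly from $\{0,1\}^m$. For each $j\in[m]$, the expert outputs
$$e_j=z_{<j}\,\bot^{m-j+1}\,k_j$$
with probability $2^{-j}$. With the remaining probability $2^{-m}$ it outputs $z0^m$.

The students are the deterministic responses $z'0^m$ for $z'\in\{0,1\}^m$, and the base is uniform over them. With $f(p)=\mathbf 1\{p>0\}$, the student $z0^m$ has value $1$ and all others have value $0$.

Here $\kappa=2$. Among prefixes supported by the base, $\lambda=1$ on those of $z0^m$ and $\lambda=0$ on all others. The default score with $\bar C=2$ therefore has $R=2$ and $C_h^{\rm rank}=1$ for every $h$.

**Lower bound.** Reveal $z_{\le m/2}$ and $k_1,\dots,k_{m/2}$ to the learner. Except with probability $N2^{-m/2}$, every demonstration lies in $E=\{e_1,\dots,e_{m/2}\}$. On that event the demonstrations and their prefix probabilities are independent of the remaining secrets.

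Consider the run in which every query outside $E$ is answered by zero. Its queries and output are independent of those secrets. A fixed string outside $E$ belongs to the expert's support with probability at most $2^{-m/2}$, because its pattern of $\bot$ tokens determines which support point it could equal.

Except with probability $(N+1)2^{-m/2}$, this run therefore coincides with the true run and outputs a student of value zero. Averaging over the instances gives $\mathbb EV(\hat\pi)\le(2N+1)2^{-H/4}$. ∎
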